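\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{How Much Communication Error Can Federated Learning Tolerate? Tight Worst-Case Limits for Uplink and Downlink Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analyses of federated learning (FL) over noisy links usually fix a training algorithm and assume independent errors. They do not say what bit error rate (BER) the best combination of training and coding can tolerate when errors come in bursts. This paper determines that limit up to constant factors. Suppose that on each link an arbitrary fraction $p$ of the bits in any $W$ consecutive rounds may be flipped. For high-dimensional models and at least $3/p$ clients, the optimal slowdown relative to error-free training is $\Theta(1+p^{3/2}W)$ for convex losses and $\Theta(1+p^2W)$ for smooth non-convex losses. Coding every message against the longest burst costs $\Theta(1+pW)$. If only the overall BER is bounded, the optimal error floors are of order $p^{3/2}$, $p^3$ and $p^2$ for Lipschitz convex, smooth convex and smooth non-convex losses. A deterministic scheme attains these bounds without any similarity between the clients' data. The converse is information-theoretic and covers every algorithm and every code. Uplink and downlink errors are equally harmful when clients are hit separately, whereas a constant BER is tolerable on a downlink whose errors are common to all clients.
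\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model by exchanging messages with clients that keep their data \cite{mcmahan}. On a wireless network some bits of these messages arrive flipped. Lowering the bit error rate (BER) costs energy, so a designer needs to know how low it has to be on each link.

Qu, Song, Tsui and Mao \cite{qu} posed this question for digital FL. They analyzed federated averaging without error correction, treating the effect of bit flips as zero-mean and independent across uplinks. They concluded that the uplink tolerates a higher BER than the downlink, by a factor that grows with the number of clients. Related results cover particular algorithms under random channel noise \cite{amiri,wei,upadhyay,zhang}. These works leave open what is possible when the algorithm and the code may be chosen freely. They also rely on errors that average out, which need not be true of blockage, interference or jamming.

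Worst-case errors have been studied from two other directions. Interactive coding protects arbitrary protocols \cite{schulman}, but on a star with $n$ clients, black-box compilers of polynomial cost tolerate a per-link error rate of only order $1/n$ \cite{hoza}. Robust aggregation tolerates a constant fraction of faulty or absent clients, but leaves an error that depends on the heterogeneity of the data \cite{bucketing,su}. Neither determines the BER tolerance of FL, where the task has analytic structure and every client is heard correctly most of the time.

This paper makes three contributions.

\noindent1) We give a scheme whose slowdown is $O(1+p^{3/2}W)$ for convex losses and $O(1+p^2W)$ for non-convex losses, where $p$ bounds the BER over windows of $W$ rounds. The scheme trains on unverified messages and audits them afterwards.

\noindent2) We prove matching lower bounds for all schemes. Clients may know their entire loss functions, compute without limit, and send arbitrary bit strings.

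\noindent3) We compare the two links. Under worst-case errors the uplink has no advantage in order of magnitude, and the number of clients matters only through a threshold at $n\asymp1/p$.

Section II sets up the model and Section III states the results. Section IV relates them to earlier methods and lists their limitations, and Section V concludes. All proofs are in the Appendix.

\section{System Model}
We describe the learning task first and the channel second. Norms are Euclidean and logarithms are binary. The letters $c,C$ and the symbols $O,\Theta,\asymp$ refer to positive absolute constants.

\subsection{Federated Learning}
A server and $n\ge2$ clients seek to minimize
\begin{align}
f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb{R}^d,
\end{align}
where only client $i$ knows $f_i$. Training lasts $T$ rounds. In each round the server broadcasts a packet of $B$ bits, and then every client sends a packet of $B$ bits on its own uplink. At the end the server outputs a model $\hat w$.

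A \emph{scheme} is any rule for computing the packets and $\hat w$ from what each party knows. It comprises the optimizer, the quantizer and the channel code, and it may use private or shared randomness.

\subsection{Federated Learning with Worst-Case Errors}
Fix a window length $W\in\{1,\dots,T\}$. A link has \emph{BER at most $q$} if at most $qWB$ of its bits are flipped in any $W$ consecutive rounds. Window constraints of this kind are a standard model of bursty channels \cite{badr}. With $W=1$ the bound applies to each packet. With $W=T$ it applies only to the whole run.

Each uplink has BER at most $p_u$, and each client receives the broadcast with BER at most $p_d$. Subject to these limits, the flips are chosen by an adversary who sees everything. We consider two downlink models. With \emph{separate} errors, each client's copy of the broadcast has its own error pattern. With \emph{common} errors, all clients receive the same corrupted packet, as in \cite[Eq.~(2)]{qu}. Define
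\begin{align}
p=\begin{cases}\max(p_u,p_d)&\text{for separate downlink errors},\\ p_u&\text{for common downlink errors}.\end{cases}
\label{eq:p}
\end{align}

\section{BER Tolerance: Uplink vs. Downlink}
We explain where the exponents come from, and then state the results precisely.

\subsection{Intuitive Analysis}
A burst can destroy about $pW$ packets on a link. A message coded over a constant multiple of $pW$ rounds therefore always arrives, but protecting every message in this way slows training by a factor $1+pW$.

Such protection is excessive, because at a typical moment only an $O(p)$ fraction of the clients is affected. Suppose the server holds a reliable gradient from each client at an anchor point $y$. By $L$-smoothness, the client's gradient at $w$ lies within $L\nm{w-y}$ of the stored one. If the server clips every reply to this ball, the average is off by only $O(pL\nm{w-y})$. One reliable exchange thus supports as much progress as one gradient step on a $pL$-smooth function. This is worth $1/p$ ordinary steps or $1/\sqrt p$ accelerated steps, which suggests the slowdowns $p^2W$ and $p^{3/2}W$. To keep acceleration from amplifying the errors, the server later collects the correct replies and uses only those in its long-term momentum.

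For the converse, split the clients into about $1/p$ groups and let them take turns owning the links of a chain of constraints. The adversary silences the group whose link is needed next. Each link then takes about $pW$ rounds and has weight about $p$ in the loss. A group cannot send its constraint ahead of time, because that constraint is one of very many and only the previous link identifies it.

\subsection{Theoretical Analysis}
\noindent\textbf{Assumption 1.} \textit{The losses belong to one of four classes, with known parameters:}
\begin{itemize}
\item[(a)] \textit{each $f_i$ is convex and $G$-Lipschitz;}
\item[(b)] \textit{each $f_i$ is convex and $L$-smooth;}
\item[(c)] \textit{each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu\ge2$;}
\item[(d)] \textit{each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.}
\end{itemize}
\textit{In (a)--(c), $f$ has a minimizer $w^*$ with $\nm{w^*}\le R$, and the error is $f(\hat w)-f^*$, where $f^*=f(w^*)$. In (d), the error is $\nm{\nabla f(\hat w)}^2$ and we put $R=\sqrt{\Delta/L}$. In (b)--(d), $\nm{\nabla f_i(0)}\le HLR$ for a given $H\ge14$. In (a), put $H=14$.}

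The number $H$ affects only the word length. Let $\Err$ be the infimum over schemes of the largest expected error, over the class and over all admissible adversaries. Define
\begin{align}
S=\begin{cases}1+p^{3/2}W&\text{in classes (a)--(c)},\\1+p^2W&\text{in class (d)}.\end{cases}
\end{align}
Below, $C_0$ is a sufficiently large absolute constant.

\noindent\textbf{Assumption 2 (for achievability).} \textit{A packet can hold a few quantized models: $B\ge C_0d\log(dTH)$. In class (c), also $B\ge C_0dT/(S\sqrt\kappa)$, which accounts for the number of correct digits in the output.}

\noindent\textbf{Assumption 3 (for the converse).} \textit{The model is high-dimensional: $d\ge C_0T^3\log(nTB)$, with $T(T+\kappa)^2$ in place of $T^3$ in class (c).}

\noindent\textbf{Theorem 1.} \textit{Let Assumptions 1--3 hold, let $p_u,p_d\le1/1280$, and let $np\ge3$. Then}
\begin{align}
\Err&\asymp GR\,\frac{1+p^{3/2}W}{T}&&\text{in class (a)},\label{eq:a}\\
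\Err&\asymp LR^2\,\frac{(1+p^{3/2}W)^2}{T^2}&&\text{in class (b)},\label{eq:b}\\
\Err&\asymp L\Delta\,\frac{1+p^2W}{T}&&\text{in class (d)}.\label{eq:d}
\end{align}
\textit{In class (c), if $\kappa\ge1/p$,}
\begin{align}
\frac{c}{\kappa^2}\exp\Big(\!-\frac{CT}{S\sqrt\kappa}\Big)\le\frac{\Err}{LR^2}\le C\exp\Big(\!-\frac{cT}{S\sqrt\kappa}\Big).
\label{eq:c}
\end{align}
\textit{The upper bounds are attained by deterministic schemes and hold for all $n$ and $d$. The lower bounds do not need Assumption 2, and hold even against a periodic outage pattern known to all parties.}

\noindent\textbf{Theorem 2.} \textit{If $np\ge3$ is replaced by $np\le10^{-3}$, the bounds (\ref{eq:a})--(\ref{eq:c}) hold with the factor $S$ replaced by $1$, both there and in Assumption 2. The condition $\kappa\ge1/p$ is then unnecessary.}

The two theorems are proved in Appendices A and B.

\noindent\textbf{Remark 1 (The tolerable BER).} Let $W=T$ and $np\ge3$. Training is within a constant factor of the error-free optimum exactly when $p=O(T^{-2/3})$ in classes (a) and (b), and $p=O(T^{-1/2})$ in class (d). Beyond that point the error stays at the floor in Table~\ref{tab}. The proof of this floor needs only $d\ge Cp^{-3}\log(nTB)$. It therefore persists until the total communication is exponential in $p^3d$.

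\begin{table}[t]
\caption{Orders of the error and the tolerable BER when $W=T$ and $np\ge3$.}
\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Losses & Error-free & Error floor & BER limit\\
\midrule
Lipschitz convex & $GR/T$ & $GRp^{3/2}$ & $T^{-2/3}$\\
Smooth convex & $LR^2/T^2$ & $LR^2p^3$ & $T^{-2/3}$\\
Smooth non-convex & $L\Delta/T$ & $L\Delta p^2$ & $T^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Remark 2 (The role of the number of clients).} Adding clients does not average out worst-case errors. When $np$ is small, most rounds are clean on all the individual links and there is only a constant slowdown. Once $np\ge3$, the adversary can keep some group silent at all times. The full slowdown $S$ then appears, and it does not change as $n$ grows further.

\noindent\textbf{Remark 3 (Comparing the two links).} By (\ref{eq:p}), separate downlink errors and uplink errors have the same effect up to constants. Common downlink errors at a constant BER cost only a constant factor for every $W$. In that model, with $W=T$ and many clients, the tolerable downlink BER exceeds the tolerable uplink BER by a factor of order $T^{2/3}$ in classes (a) and (b), and $T^{1/2}$ in class (d). This reverses the ordering found in \cite{qu} for uncoded training with independent errors.

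\section{Comparisons and Discussions}

\subsection{Relation to Earlier Work}
Compared with coding each message against the longest burst, Theorem 1 reduces the error-dependent part of the slowdown by a factor $\sqrt p$ for convex losses and $p$ for non-convex losses. Compared with the compilers of \cite{hoza}, it tolerates a BER that does not shrink with $n$. The heterogeneity-dependent floors of \cite{bucketing,su} arise because the same clients can be lost forever, which a per-link budget rules out. Stored gradients are used in \cite{gu} to handle unavailable clients, but there the server knows which messages are missing. Here a corrupted packet can be a valid encoding of a false gradient.

Several ingredients of the scheme are known. Anchor gradients come from variance reduction \cite{svrg}, and clipping around a reference from robust aggregation \cite{history,malinovsky}. The outer loop follows the accelerated proximal extragradient method \cite{monteiro} and its use in gradient sliding \cite{kovalev}. The inner analyses build on \cite{daspremont,cutkosky}.

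For the converse, the idea of exhausting per-link budgets one link after another appears in \cite{hoza}. Chain-shaped hard functions go back to \cite{nesterov}. The distributed, thresholded and non-convex versions that we adapt are from \cite{arjevani}, \cite{woodworth} and \cite{carmon}. Those lower bounds restrict the algorithm to a linear span or to an oracle, which would not cover channel codes. We therefore hide the chain in a pointer-chasing problem and argue in the manner of \cite{nisan}. The error-free rates are familiar. To our knowledge, the dependence on $p$ and $W$ is new in both the upper and the lower bounds.

\subsection{Limitations}
The results are theoretical, and the constants have not been optimized. The scheme knows $p$ and $W$. It uses full local gradients, and proximal steps in class (a), so the limits under a fixed budget of stochastic gradients remain open. We also do not determine the exact location of the threshold in $np$, the behavior in low dimension, or class (c) with many clients and $\kappa<1/p$.

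\section{Conclusion}
We have determined the order of the worst-case BER tolerance of high-dimensional FL, over all training algorithms and codes. With many clients, errors of rate $p$ over windows of $W$ rounds slow convex training by $1+p^{3/2}W$ and non-convex training by $1+p^2W$. The loss comes from errors that reach different clients at different times, on either link. Clipping against reliable anchors, followed by a delayed audit, is optimal up to constant factors.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Theorem 1}
Steps 1--4 prove the upper bounds and steps 5--8 prove the lower bounds. The lemmas are proved in Appendix C.

\smallskip\noindent\textit{1) From bits to audited epochs.}
Consider classes (b)--(d), and put $\xi=LR/(8T^2)$. A query $w$ with $\nm w\le20TR$ is rounded to a grid, and the client rounds its gradient at that grid point. With $O(d\log(dTH))$ bits for each vector, this \emph{honest answer} $g_i(w)$ satisfies
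\begin{align}
\nm{g_i(w)-\nabla f_i(w)}\le\xi.
\label{eq:honest}
\end{align}
A query outside the range is encoded as $0$. We will check that this does not happen in any epoch that is used.

Let $m_0=1/(400\sqrt p)$ in the convex classes and $m_0=1/(10^4p)$ in class (d), with $m_0=\infty$ if $p=0$. Set
\begin{align*}
b&=\max(1,\lceil20pW\rceil),\\
m&=\max(1,\lfloor\min(m_0,b)\rfloor),\qquad s=\lceil b/m\rceil.
\end{align*}
Then $s\asymp S$ and $b\le ms\le2b$. Let $\bar\theta=2560pm$ if $m\ge2$, and $\bar\theta=0$ if $m=1$. We have $\bar\theta<1/2$, and in the convex classes $m\bar\theta\le1/48$.

An \emph{epoch} has three stages.
\begin{itemize}
\item The server names an anchor $y$ and learns every $g_i(y)$.
\item It makes $m$ adaptive queries $w_1,\dots,w_m$. A fraction $\theta_t$ of the answers to $w_t$ is arbitrary and the rest are honest, where $\sum_t\theta_t\le\bar\theta$.
\item It learns all the honest answers $g_i(w_t)$. This is the audit.
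\end{itemize}

\noindent\textbf{Lemma 1.} If $T\ge8ms$, the server can carry out $N=\lceil\lfloor T/(8ms)\rfloor/2\rceil$ successive epochs in $T$ rounds, against every admissible adversary.

If $T<8ms$, then $T<16+320pW\le16+T/4$, so $T<22$ and the output $0$ meets all the upper bounds. Otherwise the total number of queries $J=mN$ satisfies
\begin{align}
T/(32s)\le J\le T/(8s),\quad\text{so}\quad J\asymp T/S.
\label{eq:J}
\end{align}

The server projects the answer of client $i$ to $w_t$ onto the ball with center $g_i(y)$ and radius $L\nm{w_t-y}+2\xi$. Let $\hat g_t$ be the average of the results. Honest answers already lie in their balls, so $e_t=\hat g_t-\nabla f(w_t)$ satisfies
\begin{align}
\nm{e_t}\le2L\theta_t\nm{w_t-y}+5\xi.
\label{eq:clip}
\end{align}

\smallskip\noindent\textit{2) Upper bound for class (d).}
Let $h=R/\sqrt J$. In each epoch take $w_1=y$ and $w_{t+1}=w_t-h\hat g_t/\nm{\hat g_t}$, with no move if $\hat g_t=0$. The first anchor is $0$, and each later anchor is the last point $w_{m+1}$ of the previous epoch. All queries have norm at most $Jh\le TR$. Smoothness gives
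\begin{align*}
f(w_{t+1})\le f(w_t)-h\nm{\nabla f(w_t)}+2h\nm{e_t}+Lh^2/2.
\end{align*}
Since $\nm{w_t-y}\le mh$ and $5\xi\le Lh$, (\ref{eq:clip}) gives $\sum_t\nm{e_t}\le2mLh$ in each epoch. Summing over all $J$ steps, the average of $\nm{\nabla f(w_t)}$ is at most $\Delta/(hJ)+4.5Lh=5.5Lh$.

The server outputs the query whose audited average gradient is shortest. Then $\nm{\nabla f(\hat w)}\le5.5Lh+2\xi\le6Lh$. The error is at most $36L\Delta/J$, as required by (\ref{eq:d}).

\smallskip\noindent\textit{3) Upper bound for class (b).}
Let $\alpha_t=t/(2L)$, $A_t=t(t+1)/(4L)$, $A=A_m$ and $\lambda=8/A$. An epoch starts from $z_0=\bar w_0=y$ and computes
\begin{align}
w_t&=(A_{t-1}\bar w_{t-1}+\alpha_tz_{t-1})/A_t,\nonumber\\
z_t&=y-\frac{1}{1+\lambda A_t}\sum\nolimits_{l\le t}\alpha_l\hat g_l,\label{eq:inner}\\
\bar w_t&=(A_{t-1}\bar w_{t-1}+\alpha_tz_t)/A_t.\nonumber
\end{align}
Put $v=A^{-1}\sum_t\alpha_t\nabla f(w_t)$. After the audit, the server knows a vector $\tilde v$ with $\nm{\tilde v-v}\le\xi$.

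\noindent\textbf{Lemma 2.} If (\ref{eq:clip}) holds throughout the epoch, then for every $u\in\mathbb{R}^d$,
\begin{align}
f(\bar w_m)\le f(u)+\ip{v}{y-u}-\tfrac{A}{20}\nm v^2+2450A\xi^2.
\label{eq:cert}
\end{align}
Moreover, if (\ref{eq:clip}) holds for the first $t$ queries, then
\begin{align}
\nm{z_t-y}\le\max\Big(\tfrac32\sqrt{A(f(y)-f^*)},\ 240A\xi\Big).
\label{eq:radius}
\end{align}

Apart from the rounding term, (\ref{eq:cert}) is the guarantee of one exact gradient step on a $(10/A)$-smooth function. We accelerate this step. Let $\beta_j=jA/20$, $\Gamma_j=j(j+1)A/40$ and $x_0=\zeta_0=0$. Epoch $j$ uses the anchor
\begin{align*}
y_j=(\Gamma_{j-1}x_{j-1}+\beta_j\zeta_{j-1})/\Gamma_j,
\end{align*}
and sets $x_j=\bar w_m$ and $\zeta_j=\zeta_{j-1}-\beta_j\tilde v_j$.

Define $P_j=2\Gamma_j(f(x_j)-f^*)+\nm{\zeta_j-w^*}^2$. Add (\ref{eq:cert}) at $u=x_{j-1}$ with weight $2\Gamma_{j-1}$ to (\ref{eq:cert}) at $u=w^*$ with weight $2\beta_j$. Since $\beta_j^2\le A\Gamma_j/10$, we get
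\begin{align*}
&2\Gamma_j(f(x_j)-f^*)+\nm{\zeta_{j-1}-\beta_jv_j-w^*}^2\\
&\qquad\le P_{j-1}+4900\Gamma_jA\xi^2.
\end{align*}
By the triangle inequality,
\begin{align*}
\sqrt{P_j}-\sqrt{P_{j-1}}\le(70\sqrt{\Gamma_jA}+\beta_j)\xi\le16jA\xi.
\end{align*}
As $A\le m^2/(2L)$, it follows that $\sqrt{P_j}\le R+8J^2\xi/L\le2R$ for all $j\le N$. Hence $\hat w=x_N$ satisfies
\begin{align}
f(\hat w)-f^*\le2R^2/\Gamma_N\le320LR^2/J^2,
\label{eq:convex}
\end{align}
which gives the upper bound in (\ref{eq:b}).

It remains to check the range of the queries, by induction over them. From $P_{j-1}\le4R^2$, convexity and smoothness give
\begin{align*}
f(y_j)-f^*\le2R^2/\Gamma_j+2LR^2\le40R^2/A+2LR^2.
\end{align*}
Thus (\ref{eq:radius}) is at most $15mR$. Each query is a convex combination of earlier points $z_t$, and $x_j$ is a convex combination of $z_1,\dots,z_m$. Also $\nm{y_j-w^*}\le\max(\nm{x_{j-1}-w^*},2R)$. All points of epoch $j$ are therefore within $2R+15mjR$ of $w^*$, and so are in range.

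\smallskip\noindent\textit{4) Upper bounds for classes (c) and (a).}
In class (c), $\kappa\ge1/p$ implies $m\le\sqrt\kappa$. A run of $\lceil51\sqrt\kappa/m\rceil$ epochs makes at most $52\sqrt\kappa$ queries. By (\ref{eq:convex}) and strong convexity, it halves the bound on the distance to $w^*$. Restarting after each run gives an error of at most $2LR^2\,4^{-J/(52\sqrt\kappa)}$. For this we reduce $\xi$ by the factor $2^{-J/\sqrt\kappa}$, which Assumption 2 and (\ref{eq:J}) permit. This proves the upper bound in (\ref{eq:c}).

In class (a), client $i$ replaces $f_i$ by the $L$-smooth Moreau envelope of $f_i(w)+G\max(\nm w-R,0)$, where $L=2GT/(RS)$. That function is $2G$-Lipschitz, so its envelope lies below it by at most $2G^2/L=GRS/T\le2GR$. The average of the envelopes therefore has a minimizer of norm at most $3R$. By (\ref{eq:convex}), the error in $f$ is $O(LR^2S^2/T^2)+GRS/T=O(GRS/T)$.

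\smallskip\noindent\textit{5) The outage pattern.}
For the lower bounds, form $k\ge2$ groups of $\lfloor n/k\rfloor$ clients. Each group has weight $\omega=\lfloor n/k\rfloor/n\in[1/(2k),1/k]$ in $f$. Let $K=\lceil T/\tau\rceil+1$, and split the rounds into consecutive intervals $I_2,\dots,I_K$ of length $\tau$, the last possibly shorter.

Let $M=(4nTB)^4$, and let $\pi_1,\dots,\pi_K$ be independent uniformly random maps from $[M]$ to $[M]$. Put $a_0=1$ and $a_j=\pi_j(a_{j-1})$. Group $j\bmod k$ \emph{owns} $\pi_j$. Each client's loss will depend only on the maps owned by its group. Clients outside the groups own no maps. We use two choices of $(k,\tau)$.
\begin{itemize}
\item Take $(k,\tau)=(2,1)$, with no errors.
\item If $pW\ge2$, take $k=\lceil2/p\rceil\le n$ and $\tau=\lfloor pW/2\rfloor$. During $I_j$, the adversary sets to zero all packets to or from the owners of $\pi_j$. It does so on the uplinks if $p=p_u$, and on the separate downlinks otherwise.
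\end{itemize}
The second adversary is admissible, since it alters at most $W/k+\tau\le pW$ packets of a link in any window. In both cases $k\le K\le3T/\tau$.

\noindent\textbf{Lemma 3.} For either choice and any scheme, a list of at most $128$ values computed by the server contains $a_K$ with probability at most $1/2$.

We will build losses for which every model with error below some $\varepsilon$ yields such a list containing $a_K$. Then $\Err\ge\varepsilon/2$. For classes (a), (b), (c) and (d), respectively, $\varepsilon$ will be a constant times
\begin{align}
\frac{GR}{\sqrt kK},\quad\frac{LR^2}{kK^2},\quad\frac{LR^2}{\kappa^2}e^{-16K\sqrt{k/\kappa}},\quad\frac{L\Delta}{kK}.
\label{eq:targets}
\end{align}
The first choice has $k=2$ and $K=O(T)$. The second has $k=O(1/p)$ and $K=O(T/(pW))$. If $pW<2$ then $S\le3$. Taking the better choice in (\ref{eq:targets}) therefore proves all four lower bounds.

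We use two elementary facts. First, for any $Q\ge2$ and $\eta\in(0,1)$ there are $Q$ unit vectors in dimension $O(\eta^{-2}\log Q)$ whose pairwise inner products are at most $\eta$ in absolute value. This follows by taking random sign vectors and applying Hoeffding's inequality. Second, if $\eta\le\epsilon^2/2$, then for any $z$,
\begin{align}
\text{fewer than }2/\epsilon^2\text{ of them satisfy }\ip zu>\epsilon\nm z.
\label{eq:list}
\end{align}
Indeed, if $q\ge1$ of them do, their sum shows that $\epsilon q<\sqrt{q+\eta q^2}$.

Write $w=(w^1,\dots,w^K)$, where each block has the dimension of such a family. Assumption 3 provides enough coordinates in every construction below. Any remaining coordinates appear only in the regularizer of class (c).

\smallskip\noindent\textit{6) Lower bounds for classes (a) and (b).}
Take a family $u_1,\dots,u_M$ with parameter $\eta$. For numbers $c_j>0$, define the closed convex sets
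\begin{align*}
\mathcal C_1&=\{w:\ip{w^1}{u_{a_1}}\ge c_1\},\\
\mathcal C_j&=\{w:\ip{w^j}{u_{\pi_j(a)}}\ge\ip{w^{j-1}}{u_a}-c_j\ \ \forall a\in[M]\}
\end{align*}
for $2\le j\le K$. Each $\mathcal C_j$ depends only on $\pi_j$. Sets owned by the same group constrain disjoint blocks, because $k\ge2$.

Let $\eta=1/(8K)$, $\nu=R/\sqrt K$, $c_1=\nu$, and $c_j=2\eta\nu$ for $j\ge2$. In this step only, add the constraint $\nm{w^K}\le\nu$ to $\mathcal C_K$. Write $\delta_j=\dist(w,\mathcal C_j)$. Let $D_g$ be the distance from $w$ to the intersection of the sets of group $g$, so that $D_g^2$ is the sum of their $\delta_j^2$. The clients of group $g$ have loss $GD_g$ in class (a) and $LD_g^2/2$ in class (b). The other clients have loss zero.

The point $w^*=(\nu u_{a_j})_j$ has norm $R$ and lies in every $\mathcal C_j$. For $a=a_{j-1}$ the constraint is immediate. For any other $a$, its left side is at least $-\eta\nu$ and its right side is at most $-\eta\nu$. Thus $f^*=0$ and Assumption 1 holds.

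For any $w$, adding the constraints along $a_1,\dots,a_K$ gives
\begin{align*}
\ip{w^K}{u_{a_K}}\ge\tfrac34\nu-\sqrt2\sum\nolimits_j\delta_j,\qquad\nm{w^K}\le\nu+\delta_K.
\end{align*}
If $\sum_j\delta_j\le\nu/10$, it follows that
\begin{align}
\ip{w^K}{u_{a_K}}>\nm{w^K}/2.
\label{eq:points}
\end{align}
By (\ref{eq:list}), $w$ then determines a list of fewer than $8$ values containing $a_K$. If instead $\sum_j\delta_j>\nu/10$, apply the Cauchy--Schwarz inequality, noting that a group owns at most $2K/k$ sets. In class (a),
\begin{align*}
f(w)\ge\omega G\sqrt{\frac{k}{2K}}\,\frac{\nu}{10}\ge\frac{GR}{30\sqrt kK}.
\end{align*}
In class (b), $f(w)\ge\omega L\nu^2/(200K)\ge LR^2/(400kK^2)$. These are the first two values in (\ref{eq:targets}).

\smallskip\noindent\textit{7) Lower bound for class (c).}
Use the sets $\mathcal C_j$ with $\eta=1/(4\kappa)$ and with $c_j$ chosen below. Group $g$ has loss $\frac\mu2\nm w^2+\frac{L-\mu}2D_g^2$, and the other clients have loss $\frac\mu2\nm w^2$. Put $\sigma=4\mu/(\omega(L-\mu))$. Then $8/\kappa\le\sigma\le16k/\kappa\le48$, and
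\begin{align*}
f(w)=\frac\mu2\nm w^2+\frac{2\mu}\sigma\sum\nolimits_j\delta_j^2.
\end{align*}
Define positive numbers $\nu_K,\dots,\nu_1$ by
\begin{align*}
\nu_{j-1}=\nu_j+\sigma V_j,\qquad V_j=\sum\nolimits_{l\ge j}\nu_l,
\end{align*}
scaled so that $\sum_j\nu_j^2=R^2$. Set $c_1=\nu_1+\sigma V_1/4$, and $c_j=\sigma V_j/2$ for $j\ge2$. The origin lies in $\mathcal C_j$ for $j\ge2$. Also $\sigma V_1\le(\sigma+1)\nu_1$, so $c_1\le14R$ and $\nm{\nabla f_i(0)}\le14LR$.

We claim that $w^*=(\nu_ju_{a_j})_j$ minimizes $f$. For $j\ge2$, it violates the constraint of $\mathcal C_j$ indexed by $a_{j-1}$ by exactly $c_j$. Projecting onto that half-space lowers $\nu_{j-1}$ and raises $\nu_j$ by $c_j/2$, leaving both in $[0,\nu_{j-1}]$. The resulting point satisfies all other constraints of $\mathcal C_j$, because
\begin{align*}
2\eta\nu_{j-1}\le4\eta(1+1/\sigma)c_j\le c_j.
\end{align*}
It is therefore the projection onto $\mathcal C_j$. The gradient of $\delta_j^2/2$ is the point minus its projection. Treating $\mathcal C_1$ in the same way, we find that block $j$ of $\nabla f(w^*)$ equals $\mu(\nu_j-V_j+V_{j+1})u_{a_j}=0$, where $V_{K+1}=0$. This proves the claim.

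The numbers $U_j=\nu_j+\sqrt\sigma V_j$ satisfy
\begin{align*}
U_{j-1}\le(1+\sqrt\sigma+\sigma)U_j\le e^{2\sqrt\sigma}U_j.
\end{align*}
Hence $\sqrt\sigma R\le U_1\le e^{2K\sqrt\sigma}\nu_K$. If (\ref{eq:points}) fails, then $\nm{w^K-\nu_Ku_{a_K}}^2\ge3\nu_K^2/4$. Strong convexity gives
\begin{align*}
f(w)-f^*\ge\tfrac38\mu\sigma R^2e^{-4K\sqrt\sigma}\ge\frac{3LR^2}{\kappa^2}e^{-16K\sqrt{k/\kappa}},
\end{align*}
which is the third value in (\ref{eq:targets}).

\smallskip\noindent\textit{8) Lower bound for class (d).}

\noindent\textbf{Lemma 4.} There are absolute constants $L_0,C_1\ge2$ and $c_0>0$, and functions $F_1,\dots,F_k$ in dimension $O(K^2\log M)$, with these properties. Each $F_g$ depends only on the maps of group $g$, is $L_0$-smooth, and has $\nm{\nabla F_g(0)}\le1$. The sum $F=\sum_gF_g$ satisfies $F(0)-\inf F\le C_1K$. If $\nm{\nabla F(w)}\le c_0$, then $a_K$ lies in a list of at most $128$ values determined by $w$ alone.

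Give group $g$ the loss $L\varrho^2F_g(w/\varrho)/L_0$, where $\varrho^2=L_0\Delta/(\omega LC_1K)$, and give the other clients loss zero. Then $f(0)-\inf f\le\Delta$. Since $\omega K\ge1/2$, we also have $\nm{\nabla f_i(0)}\le LR$. Any $w$ for which the list of $w/\varrho$ misses $a_K$ has
\begin{align*}
\nm{\nabla f(w)}^2>\frac{c_0^2\,\omega L\Delta}{L_0C_1K}.
\end{align*}
This is the last value in (\ref{eq:targets}), and Theorem 1 follows. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}
The lower bounds come from the choice $(k,\tau)=(2,1)$ above, which needs only $n\ge2$.

For the upper bounds, assume $T\ge4$. It suffices to reproduce the run of the above algorithms with $m=1$, honest answers and $J=\lfloor T/4\rfloor$ queries. We use Schulman's tree codes \cite{schulman}. For every alphabet of size $q\ge2$, one can label each nonempty string with $O(\log q)$ bits so that the following holds. If two strings of length $t$ first differ at position $t'$, then the labels of their prefixes differ at no fewer than half of the positions $t',\dots,t$.

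Protect each packet by a code that corrects $B/10$ flips, and call the packet \emph{spoiled} if it suffers more. A link of BER at most $q$ has at most $2qTB$ flips in total, and so at most $20qT$ spoiled packets. In each round, a client decodes a query and appends that query and its honest answer to a log. It then sends the tree-code label of its log. Every entry of a log is a correct query--answer pair, even if the query was not the intended one.

The server decodes each entire log by minimum Hamming distance. It replays the algorithm from the decoded logs and broadcasts the first query for which some answer is missing. If none is missing, it records the algorithm's output as a candidate.

If a log is decoded wrongly after round $t$, then at least a quarter of the packets in some interval ending at $t$ are spoiled. Choosing such intervals greedily from the right shows that each log is decoded wrongly in at most $80pT$ rounds. Thus some log is wrong in at most $80npT\le0.08T$ rounds. Some downlink packet is spoiled in at most $0.02T$ rounds, in either downlink model.

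Every round that starts with correctly decoded logs and has no spoiled downlink adds the next required query to all the true logs, until the run is complete. It is therefore complete after at most $0.35T$ rounds. The correct candidate is then recorded in more than $T/2$ rounds, and the server outputs the majority candidate. \hfill$\blacksquare$

\subsection{Proof of Lemmas}
\noindent1) Proof of Lemma 1

By the Gilbert--Varshamov bound, every sufficiently large length admits a binary code of rate at least $1/5$ that corrects a $1/10$ fraction of flips. Call a codeword \emph{spoiled} if it suffers more. An \emph{exchange} of length $l$ uses $l$ rounds for one downlink codeword, followed by $l$ rounds for one codeword on each uplink. In it, each client echoes the queries it decoded and gives its honest answers to them. By Assumption 2, an exchange of length $l$ can carry $l$ queries.

Split the rounds into $N_0=\lfloor T/(8ms)\rfloor$ frames, so that $T\le16msN_0$. A frame has one long exchange of length $ms$ for the anchor, then $2m$ short exchanges of length $s$, then one long exchange for the audit. The server accepts a short exchange if more than half of the replies echo its query. Otherwise it repeats that query.

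The server keeps the frame if both long exchanges are echoed correctly, $m$ queries are accepted, and the audit shows that $\sum_t\theta_t\le\bar\theta$. Otherwise it attempts the same epoch in the next frame.

Call the uplinks, and the downlinks in the separate model, \emph{individual} links. On such a link a long codeword suffers at most $p(W+ms)B\le msB/10$ flips, so it is never spoiled. The echoes and answers in the long exchanges are therefore genuine, and every kept frame is an epoch. It remains to show that at least half of the frames are kept.

For a short exchange, let $\phi$ be the fraction of clients with a spoiled codeword on an individual link. Each individual link has at most $2pTB$ flips, and hence at most $20pT/s\le320pmN_0$ spoiled short codewords. The sum of $\phi$ over the whole run is thus at most $640pmN_0$. For $m\ge2$, its sum over a frame exceeds $\bar\theta$ in at most $N_0/4$ frames. For $m=1$, short and long codewords have the same length and $\phi=0$.

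In the common model, the downlink suffers more than $msB/10$ flips in at most $20p_dT/(ms)\le N_0/4$ frames.

Consider a frame in neither exceptional set. Both long exchanges succeed. In the common model, fewer than $m$ short downlink codewords are spoiled. Since $\phi<1/2$, every other short exchange is accepted, so $m$ queries are completed. In an accepted exchange, some client with unspoiled individual links echoes the query, so a common downlink was decoded correctly. In either model, therefore, $\theta_t\le\phi$, and the frame is kept. \hfill$\blacksquare$

\smallskip\noindent2) Proof of Lemma 2

Translate so that $y=0$. Let $\ell_t(u)=f(w_t)+\ip{\nabla f(w_t)}{u-w_t}$, $\psi(u)=\frac\lambda2\nm u^2$ and $\Phi=f+\psi$. We have $\bar w_t-w_t=\frac{\alpha_t}{A_t}(z_t-z_{t-1})$ and $L\alpha_t^2\le A_t$. Smoothness and convexity give
\begin{align}
&A_t\Phi(\bar w_t)-A_{t-1}\Phi(\bar w_{t-1})\nonumber\\
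&\qquad\le\alpha_t(\ell_t+\psi)(z_t)+\tfrac12\nm{z_t-z_{t-1}}^2.
\label{eq:step}
\end{align}
By (\ref{eq:inner}), $z_t$ minimizes the $1$-strongly convex function
\begin{align*}
\Omega_t(u)=\tfrac12\nm u^2+\sum\nolimits_{l\le t}\alpha_l\big((\ell_l+\psi)(u)+\ip{e_l}u\big).
\end{align*}
Hence the right side of (\ref{eq:step}) is at most $\Omega_t(z_t)-\Omega_{t-1}(z_{t-1})-\alpha_t\ip{e_t}{z_t}$.

Let $\rho=\max_t\nm{z_t}$ and $E=\sum_t\alpha_t\nm{e_t}$. Sum (\ref{eq:step}) and use $\Omega_t(z_t)\le\Omega_t(u)-\frac12\nm{u-z_t}^2$. For all $t$ and $u$,
\begin{align}
&A_t\Phi(\bar w_t)+\tfrac12\nm{u-z_t}^2\nonumber\\
&\quad\le\sum\nolimits_{l\le t}\alpha_l(\ell_l+\psi)(u)+\tfrac12\nm u^2+E(\nm u+\rho).
\label{eq:key}
\end{align}
Since $\nm{w_t}\le\rho$, (\ref{eq:clip}) gives
\begin{align*}
E\le m\bar\theta\rho+5A\xi\le\rho/48+5A\xi.
\end{align*}
We claim that
\begin{align}
E^2/2+E\rho-4\nm{\bar w_m}^2\le2450A^2\xi^2.
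\label{eq:claim}
\end{align}
If $\rho<240A\xi$, then $E\le10A\xi$ and the claim follows.

Otherwise $E\le\rho/24$. Let $u^\circ$ minimize $\Phi$, and put $r=\nm{u^\circ}$. As $\ell_l\le f$, (\ref{eq:key}) gives
\begin{align}
A_t(\Phi(\bar w_t)-\Phi(u^\circ))+\tfrac12\nm{u^\circ-z_t}^2\le\frac{r^2}2+\frac{\rho(r+\rho)}{24}.
\label{eq:prox}
\end{align}
Choosing $t$ with $\nm{z_t}=\rho$ yields $12\rho-24r\le r+\rho$, so $\rho\le3r$. The right side of (\ref{eq:prox}) is then at most $r^2$. Choosing $t=m$ and using the $\lambda$-strong convexity of $\Phi$ yields $4\nm{\bar w_m-u^\circ}^2\le r^2$. Thus $\nm{\bar w_m}\ge r/2\ge\rho/6$. The left side of (\ref{eq:claim}) is at most $\rho^2(\frac1{1152}+\frac1{24}-\frac19)<0$, which proves the claim.

Let $\ell=A^{-1}\sum_t\alpha_t\ell_t$. This is an affine minorant of $f$ with gradient $v$. Apply (\ref{eq:key}) at $t=m$, with $A\psi(u)=4\nm u^2$ and $E\nm u\le(E^2+\nm u^2)/2$. By (\ref{eq:claim}),
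\begin{align*}
Af(\bar w_m)\le A\ell(u)+5\nm u^2+2450A^2\xi^2.
\end{align*}
Setting $u=-Av/10$ gives $f(\bar w_m)\le\ell(0)-\frac A{20}\nm v^2+2450A\xi^2$. Since $\ell(0)\le f(u)-\ip vu$ for every $u$, this proves (\ref{eq:cert}).

Finally, $\Phi(u^\circ)\le\Phi(0)$ implies $r^2\le A(f(y)-f^*)/4$. The bound $\rho\le\max(3r,240A\xi)$ remains valid when $\rho$ and $E$ are defined from the first $t$ steps only. This proves (\ref{eq:radius}). \hfill$\blacksquare$

\smallskip\noindent3) Proof of Lemma 3

By averaging, we may fix all the randomness of the scheme. Let the transcript consist of the uplink packets as received. Each downlink packet, as sent and as received, is a function of the earlier transcript.

The packets received from the owners of $\pi_j$ during $I_j$ depend only on their maps and on the transcript before $I_j$. Under an uplink outage these packets are zero. Under a downlink outage the senders hear only zeros. When $\tau=1$, they hear only a function of the earlier transcript. We may therefore list these packets first within $I_j$. Immediately after them, insert the value $a_{j-1}$ into the transcript, as an entry contributed by the owners of $\pi_{j-1}$.

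Each entry is now a function of the earlier entries and the maps of one group, in a fixed order. Given any prefix, the groups' inputs are consequently independent, and the conditional law of a group's input changes only when that group contributes.

For $2\le j\le K$, let $X_j$ be the prefix just before $a_{j-1}$ is inserted, and let $X_{K+1}$ be the whole transcript. Let $\epsilon_j$ be the expected total variation distance between the law of $a_j$ given $X_{j+1}$ and the uniform law. Then $\epsilon_1=0$, since the owners of $\pi_1$ do not contribute to $X_2$.

Fix $j\ge2$. Let $\varphi(X_j,a)\in[0,1]$ be the distance from uniform of the law of $\pi_j(a)$ given $X_j$. The owners of $\pi_j$ contribute nothing between $X_j$ and $X_{j+1}$. Hence
\begin{align*}
\epsilon_j=\mathbb E\,\varphi(X_j,a_{j-1})\le\epsilon_{j-1}+\frac1M\sum\nolimits_a\mathbb E\,\varphi(X_j,a).
\end{align*}
The values $\pi_j(a)$ are independent, so $\sum_aI(\pi_j(a);X_j)$ is at most the entropy of $X_j$, which is at most $nTB+K\log M$. By the inequalities of Pinsker and Jensen,
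\begin{align*}
\epsilon_K\le K\sqrt{(nTB+K\log M)/M}\le1/4,
\end{align*}
where we used $K\le nTB$. A list of $128$ values computed from $X_{K+1}$ thus contains $a_K$ with probability at most $1/4+128/M\le1/2$. \hfill$\blacksquare$

\smallskip\noindent4) Proof of Lemma 4

In block $j$, take unit vectors $u_\gamma$ indexed by the strings $\gamma\in[M]^j$, with $\eta=1/128$. Each block has dimension $O(K\log M)$. With $\gamma_0=1$, say that $\gamma$ \emph{violates} $\pi_l$, for $l\le j$, if $\gamma_l\ne\pi_l(\gamma_{l-1})$. The only string of length $j$ that violates no map is $(a_1,\dots,a_j)$. Denote its vector by $u_j^*$.

Let $\mathcal Q_{g,j}$ be the set of $z$ with $\nm z\le2$ and $\ip z{u_\gamma}\le1/4$ for every $\gamma\in[M]^j$ that violates a map of group $g$. This set is closed and convex, and it contains $0$ and $2u_j^*$.

Fix infinitely differentiable functions $\Psi,\chi:\mathbb R\to[0,1]$. Let $\Psi$ be nondecreasing, equal to $0$ on $(-\infty,1/2]$ and equal to $1$ on $[1,\infty)$. Let $\chi$ equal $1$ on $(-\infty,9]$ and $0$ on $[16,\infty)$. Put $\Upsilon(t)=1/(1+e^{-t})$. Define $r_1(w)=\Upsilon(\ip{w^1}{u_1^*})$ and, for $j\ge2$,
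\begin{align*}
r_j(w)=\chi(\nm{w^{j-1}}^2)\!\!\sum_{\gamma\in[M]^{j-1}}\!\!\Psi(\ip{w^{j-1}}{u_\gamma})\,\Upsilon(\ip{w^j}{u_{\gamma^+}}),
\end{align*}
where $\gamma^+$ is $\gamma$ extended by $\pi_j(\gamma_{j-1})$. By (\ref{eq:list}) with $\epsilon=1/8$, fewer than $128$ terms have a nonzero value or derivative at any point. So $r_j$, its gradient and its Hessian are bounded in norm by an absolute constant $C_1\ge2$.

Put $C_2=2C_1+1$ and
\begin{align*}
F_g(w)=50C_2\sum_{j=1}^K\dist(w^j,\mathcal Q_{g,j})^2-\sum_{j\equiv g\ (\mathrm{mod}\ k)}r_j(w).
\end{align*}
The terms $r_j$ of one group involve disjoint blocks, so $F_g$ is $L_0$-smooth with $L_0=100C_2+C_1$. Only $r_1$ has a nonzero gradient at $0$, and its norm is $1/4$. Also $F(0)\le0$ and $F\ge-C_1K$.

Let $c_0=\Upsilon'(3)/6<1$, and suppose that $\nm{\nabla F(w)}\le c_0$. The function $\Pi_j(z)=50C_2\sum_g\dist(z,\mathcal Q_{g,j})^2$ is convex and vanishes at $0$. Only $r_j$ and $r_{j+1}$ involve block $j$, so $\nm{\nabla\Pi_j(w^j)}\le C_2$. With $\delta=\max_g\dist(w^j,\mathcal Q_{g,j})$,
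\begin{align*}
50C_2\delta^2\le\Pi_j(w^j)\le C_2\nm{w^j}\le C_2(2+\delta),
\end{align*}
and hence $\delta<1/4$. In every block, therefore, $\nm{w^j}<9/4$ and $\ip{w^j}{u_\gamma}<1/2$ for all $u_\gamma\ne u_j^*$. It follows that $r_j=\Psi(t_{j-1})\Upsilon(t_j)$ near $w$, where $t_j=\ip{w^j}{u_j^*}$ and $t_0=1$.

Suppose some $t_j$ is less than $1$, and take the least such $j$. Block $j$ of $\nabla\sum_lr_l$ equals $\vartheta u_j^*$ with $\vartheta\ge\Upsilon'(t_j)\ge\Upsilon'(3)$. Since $\Pi_j(2u_j^*)=0$, convexity gives $\ip{\nabla\Pi_j(w^j)}{2u_j^*-w^j}\le0$. Thus
\begin{align*}
\ip{\nabla_{w^j}F(w)}{2u_j^*-w^j}\le-\vartheta(2-t_j)\le-\Upsilon'(3).
\end{align*}
As $\nm{2u_j^*-w^j}\le5$, this contradicts $\nm{\nabla F(w)}\le c_0$.

We conclude that $t_K\ge1>\nm{w^K}/8$. By (\ref{eq:list}), the string $(a_1,\dots,a_K)$ is one of fewer than $128$ strings determined by $w$. Their last entries form the required list. \hfill$\blacksquare$

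\end{document}
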